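# THE SHARP CONVERGENCE RATE OF LOVA IN NONCONVEX STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lova is an adaptive optimizer that stores a single momentum buffer. Its known guarantee for the squared gradient norm is $\mathcal O(d\,T^{-1/4}\ln T)$, under bounded gradients and independent noise. We determine its worst-case rate up to a constant. Let $r=(L\Delta\sigma^2/T)^{1/4}$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the noise variance. For every constant $\beta_2\in(0,1)$, every stability constant $0\le\epsilon\le\sigma$ and large $T$, Lova attains the rate
$$\sigma\min\{\sqrt d\,r,\ r^2/\epsilon\}.$$
For the square of the expected gradient norm, this needs neither bounded gradients nor independence. For $\epsilon\le\sigma/\ln^2T$ we prove a lower bound that matches in $T,d,\epsilon,L,\Delta$ and $\sigma$ simultaneously. It holds for every monotone schedule, including every constant tuning. Finally, when the noise is independent and symmetric, Lova with any fixed $\beta_1,\beta_2\in(0,1)$ attains the $\epsilon$-free rate $\mathcal O(\sqrt{d\ln T/T})$.

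## 1 INTRODUCTION

Lova (Anonymous, 2026) avoids the second-moment buffer of Adam by computing its denominator from the current gradient and momentum. With coordinatewise operations and no weight decay, it reads
$$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad v_t^2=\beta_2m_t^2+(1-\beta_2)(g_t-m_t)^2,\qquad \theta_t=\theta_{t-1}-\eta_t\frac{m_t}{v_t+\epsilon}.\tag{1}$$

The main theorem of that paper, Theorem 4.3, gives $\min_t\mathbb E\|\nabla f(\theta_t)\|^2=\mathcal O(d\,T^{-1/4}\ln T)$. The bound contains no factor $1/\epsilon$ and allows any constant $\beta_2$, but it is far slower than the $T^{-1/2}$ rate of stochastic gradient descent (SGD). Its authors attribute the gap to the memoryless denominator, without proving a lower bound. We identify which part of the gap belongs to the algorithm and remove the rest.

- **A faster rate under weaker assumptions.** Theorem 4.1 and Corollary 4.2 give the rate $\sigma\min\{\sqrt d\,r,r^2/\epsilon\}$. The first branch removes the logarithm and replaces $d$ by $\sqrt d$. The second is dimension-free and of order $T^{-1/2}$.
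- **A matching lower bound.** Theorem 4.4 shows that both branches are sharp over monotone schedules. On the $\epsilon$-free branch, the hard instance satisfies all assumptions of Anonymous (2026).
- **An $\epsilon$-free rate of $\tilde{\mathcal O}(T^{-1/2})$ under symmetric noise.** Theorem 4.6 covers fixed values such as $(\beta_1,\beta_2)=(0.9,0.99)$. The noise need not have a density or be identically distributed.

Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 states the results. Section 5 concludes, and the proofs are in the Appendix.

## 2 RELATED WORKS

**Connection to adaptive gradient methods.** Guo et al. (2021) show that large or increasing momentum makes Adam-type methods converge whenever their effective step sizes are bounded above and below. With bounded gradients, that approach gives the exponent $1/2$ at a cost polynomial in $1/\epsilon$. The exponent at fixed $\epsilon$ is therefore not new by itself. Our contribution is the sharp dependence on $\epsilon$ down to $\epsilon=0$. The closest algorithm to Lova is AdamS (Zhang et al., 2025). Its guarantee of $\tilde{\mathcal O}(T^{-1/4})$ for the unsquared gradient norm uses sub-Gaussian noise and $1-\beta_2=\tilde\Theta(1/T)$, so it does not cover constant $\beta_2$.

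**Connection to sign-based optimizers.** Normalized and signed momentum attain $T^{-1/4}$ for the unsquared gradient norm (Cutkosky & Mehta, 2020; Jiang et al., 2025). Our first upper bound uses the momentum-error recursion common to these works and to Guo et al. (2021). Noise symmetry has been exploited for sign descent under unimodality (Bernstein et al., 2019), and for nonlinear SGD when the noise density is positive near zero (Armacki et al., 2024). Theorem 4.6 borrows the idea of pairing opposite noise values, but treats a momentum-dependent denominator and needs neither condition.

**Connection to lower bounds.** In high dimension, no stochastic first-order method beats $r^2$ (Arjevani et al., 2023). Tao et al. (2026) prove fixed-dimensional lower bounds for signed momentum with constant hyperparameters, with the same exponent in $T$. Our lower bound is polynomially larger when $\epsilon$ is small. It builds on three known ideas: skewed noise can drive an adaptive method uphill (Reddi et al., 2018), an objective can be fitted to a prescribed trajectory (Drori & Shamir, 2020), and a run on a flattened objective can be coupled to a reference run (see, e.g., Kim, 2026).

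## 3 METHODOLOGY

Write $\nabla_t=\nabla f(\theta_{t-1})$, $g_t=\nabla_t+\xi_t$, and let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Norms are Euclidean unless indicated, and $L,\Delta,\sigma>0$.

**Assumption 3.1 (Smoothness).** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f(\theta_0)-\inf f\le\Delta$.

**Assumption 3.2 (Bounded variance).** $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.

**Assumption 3.3 (Bounded gradient).** $\|g_t\|\le G$ almost surely.

**Assumption 3.4 (Independence).** The vectors $\xi_t$ are mutually independent.

Anonymous (2026) assumes all four. We use the last two only where stated.

### 3.1 Algorithm

We study (1) with $m_0=0$, $\beta_2\in(0,1)$, $\epsilon\ge0$ and the convention $0/0=0$. Put
$$a_t=1-\beta_{1,t}\in(0,1],\qquad u_t=\frac{m_t}{v_t+\epsilon}.$$

A deterministic schedule $(\eta_t,a_t)_{t\le T}$ with $\eta_t>0$ is *monotone* if both $a_t$ and $\eta_t/a_t$ are nonincreasing. It may depend on $T$, on $\epsilon$ and on all problem constants. This class contains all constant tunings and every decaying learning rate with fixed momentum. It also contains the schedules $\eta_t=\eta t^{-\delta}$, $a_t=t^{-\tau}$ with $0<\tau<\delta$ used by Anonymous (2026).

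### 3.2 The Critical Scale

Define
$$r=\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4},\qquad R_\star=\min\Big\{\sqrt d\,r,\ \frac{r^2}{\epsilon}\Big\},$$
where the second entry is $+\infty$ if $\epsilon=0$.

Informally, the rate arises as follows. A coordinate with slope $\gamma$ and noise of size $\sigma$ has a denominator of order $\sigma$. It lowers $f$ by only about $\gamma^2/\sigma$ per unit of learning rate. Meanwhile, coordinates with small and varying denominators can raise $f$ at rate $R_\star$, unless the steps are too short to make progress. The two effects balance at $\gamma^2\asymp\sigma R_\star$.

## 4 CONVERGENCE ANALYSIS

We begin with a bound for every nonincreasing sequence $a_t$.

**Theorem 4.1 (Upper bound).** *Suppose Assumptions 3.1–3.2 hold and $a_t$ is nonincreasing. Set*
$$\lambda_t=\max\Big\{\epsilon,\ \sigma\sqrt{\beta_2a_t/d}\Big\},\qquad \eta_t=\frac{a_t\lambda_t}{4L},\qquad R_T=\frac{L\Delta+\sigma^2\sum_{t=1}^Ta_t^2}{\lambda_T\sum_{t=1}^Ta_t}.$$
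*Draw $I\in\{1,\dots,T\}$ independently of the run, with $\mathbb P(I=t)\propto a_t$. Then*
$$\big(\mathbb E\|\nabla f(\theta_{I-1})\|\big)^2\le80(\sigma+\epsilon)R_T+900R_T^2.$$
*If Assumption 3.3 also holds, then*
$$\mathbb E\|\nabla f(\theta_{I-1})\|^2\le60(G+\sigma+\epsilon)R_T.$$

**Corollary 4.2.** *(a) If $T\ge L\Delta/\sigma^2$ and $a_t\equiv r^2/\sigma^2$, then $R_T\le2R_\star/\sqrt{\beta_2}$.*

*(b) The horizon-free choice $a_t=(t\ln(et))^{-1/2}$ gives*
$$R_T=\mathcal O\Big(\ln\ln T\cdot\min\Big\{\frac{\sqrt d\,(\ln T)^{3/4}}{T^{1/4}},\ \frac{(\ln T)^{1/2}}{\epsilon\,T^{1/2}}\Big\}\Big),$$
*with a constant depending only on $L,\Delta,\sigma,\beta_2$.*

**Remark 4.3.** Both parts improve on Theorem 4.3 of Anonymous (2026), in its own error measure and uniformly as $\epsilon\to0$. Both schedules are monotone. With $\epsilon=\sigma$, part (a) gives $\mathcal O(r^2)$, the optimal dimension-free rate.

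Our main result is that no monotone schedule improves on part (a).

**Theorem 4.4 (Lower bound).** *For each $\beta_2\in(0,1)$ there is $c=c(\beta_2)>0$ with the following property. Let $d\ge4$, $T\ge T_0(\beta_2,d,L\Delta/\sigma^2)$ and $0\le\epsilon\le\sigma/\ln^2T$. For every monotone schedule there is an instance satisfying Assumptions 3.1–3.3, with $G=\sigma$, on which*
$$\mathbb P\Big(\min_{0\le t\le T}\|\nabla f(\theta_t)\|^2\ge c\,\sigma R_\star\Big)\ge\frac12.$$
*If $\epsilon\le r$, the instance also satisfies Assumption 3.4.*

**Remark 4.5.** In this range, over instances satisfying Assumptions 3.1–3.3 with $G=\sigma$, we obtain
$$\inf_{\text{monotone schedules}}\ \sup_{\text{instances}}\ \min_{0\le t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\ \asymp\ \sigma\min\Big\{\sqrt d\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4},\ \frac1\epsilon\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/2}\Big\}.$$
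The implied constants depend only on $\beta_2$. Even under all four assumptions, the best $\epsilon$-free rate over these schedules is exactly $\sqrt d\,T^{-1/4}$. Thus at $\epsilon=0$, every constant $\beta_2<1$ is polynomially slower in the worst case than signed momentum, which is the endpoint $\beta_2=1$.

A better $\epsilon$-free exponent with these schedules therefore requires a further assumption. Symmetry is enough.

**Theorem 4.6 (Symmetric noise).** *Suppose Assumptions 3.1, 3.2 and 3.4 hold, and each coordinate of each $\xi_t$ has a symmetric law. Fix $\beta_1,\beta_2\in(0,1)$ and $\epsilon\ge0$. Let $T\ge2$ and $n=\lceil\ln T/(1-\beta_1)\rceil$, assume $T\ge2n$, and set*
$$\eta_t\equiv\sqrt{\frac{\Delta}{dLnT}},\qquad R'=\sqrt{\frac{dL\Delta\ln T}{T}}+\frac{\sigma\sqrt d}{T}.$$
*For $I$ uniform on $\{0,\dots,T-n\}$ and a constant $C=C(\beta_1,\beta_2)$,*
$$\big(\mathbb E\|\nabla f(\theta_I)\|\big)^2\le C(\sigma+\epsilon+R')R'.$$
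*If Assumption 3.3 also holds, then $\mathbb E\|\nabla f(\theta_I)\|^2\le C(G+\sigma+\epsilon)R'$.*

**Remark 4.7.** The noise may be discrete, may change over time, and may vanish in some coordinates. In particular, the theorem does not replace $\epsilon$ by a lower bound on the noise. By Theorem 4.4, its conclusion fails without symmetry.

## 5 CONCLUSION

We determined the worst-case rate of Lova, including its dependence on the dimension and the stability constant, and showed that symmetric noise doubles the $\epsilon$-free exponent. The lower bound does not cover non-monotone schedules such as warm-up, or $\epsilon>\sigma/\ln^2T$. For $\epsilon>r$ its noise depends on the past, and whether independent noise is equally hard in that range remains open.

## A APPENDIX

Write $\beta=\beta_2$ and $B=(\beta(1-\beta))^{-1/2}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta$. For scalars $m,g$ define
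$$v(m,g)=\sqrt{\beta m^2+(1-\beta)(g-m)^2},\qquad \Psi_\epsilon(m,g)=\frac{m}{v(m,g)+\epsilon}.$$
We also use
$$\Pi_{j,t}=\prod_{i=j+1}^t(1-a_i),\qquad W_t=1-\Pi_{0,t}=\sum_{j=1}^ta_j\Pi_{j,t},\qquad \tau_t=\eta_tW_t,\qquad S_t=\sum_{j=1}^t\tau_j.$$
Three lemmas precede the proofs of the theorems.

**Lemma A.1.** *We have*
$$\max\{\sqrt\beta|m|,\ |g|/B\}\le v(m,g)\le\max\{|m|,|g-m|\}.$$
*Moreover, $|\Psi_\epsilon|\le\beta^{-1/2}$, $\Psi_\epsilon(-m,-g)=-\Psi_\epsilon(m,g)$, and $\Psi_{s\epsilon}(sm,sg)=\Psi_\epsilon(m,g)$ for $s>0$. For $g\ne0$, both partial derivatives of $\Psi_\epsilon$ are at most $C/|g|$ in absolute value.*

*Proof.* The quantity $v^2$ is a convex combination of $m^2$ and $(g-m)^2$, and it equals $(m-(1-\beta)g)^2+g^2/B^2$. This gives the bounds on $v$ and $\Psi_\epsilon$. The two identities are immediate. Since $v$ is a norm with $v(1,0)\le1$ and $v(0,1)\le1$, its partial derivatives are bounded by $1$. Those of $\Psi_\epsilon$ are then bounded by $(1+\beta^{-1/2})/v$. □

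The next lemma shows that Lova can be made to climb without any noise, provided it travels far within one memory length.

**Lemma A.2.** *There is $C_1=C_1(\beta)$ with the following property. Fix a monotone schedule and $\Gamma>0$ with $\Gamma\ge\epsilon$. Let $n$ be the last $t\le T$ with $\eta_t/a_t\ge C_1\Gamma$, or $0$ if there is none. There is $h:\mathbb R\to\mathbb R$ with $h(0)=0$, $|h'|\le C\Gamma$ and $\frac12$-Lipschitz derivative, such that noiseless Lova on $h$ from $x_0=0$ satisfies*
$$h(x_t)\ge\frac{\Gamma}{20}S_{t\wedge n}-C\Gamma^2\ln(eT)\qquad(0\le t\le T).$$

*Proof.* If $n=0$, take $h=0$. Otherwise divide $x,\eta_t,\epsilon$ by $\Gamma$ and $h$ by $\Gamma^2$, so that $\Gamma=1$ and $\epsilon\le1$.

We first prescribe the slopes $q_t=-h'(x_{t-1})$ and then fit $h$ to them. Put $\alpha_t=a_t/W_t$, so that $\alpha_1=1$. The normalized momentum $\mu_t=-m_t/W_t$ satisfies
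$$\mu_t=(1-\alpha_t)\mu_{t-1}+\alpha_tq_t,$$
where we may set $\mu_0=2$. Let $J=\lceil150(3B+2)\rceil$, $K=3J$ and $\ell=14K^2$.

*Step 1: the slopes.* Cut $[0,\infty)$ into half-open cells of length $J\ell$, and cut each cell into $J$ pieces of length $\ell$. For $t\le n$, place mass $\alpha_t$ at the point $S_{t-1}$. Call a cell *calm* if it lies in $[0,S_n)$ and has mass at most $1/K$. We define a function $Q$ and set $q_t=Q(S_{t-1})$ for $t\le n+1$.

On cells that are not calm, put $Q=2$. In particular, $q_{n+1}=2$.

On a calm cell, let $\varphi$ vanish at both endpoints, be linear on the two outer pieces, and equal $1$ elsewhere. For each step $t$ with $S_{t-1}$ in the cell, let $w_t=\alpha_t\prod_j(1-\alpha_j)$, where the product runs over the later steps of that cell. Choose a piece carrying the largest share of $\sum_tw_t\varphi(S_{t-1})$. Let $\chi$ equal $1$ on that piece, fall linearly to $0$ across the adjacent pieces of the cell, and vanish elsewhere. The chosen share is at least $1/J$, so there is $\vartheta\in[0,K]$ for which
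$$Q=2+\varphi\cdot(\vartheta\chi-3)\qquad\text{satisfies}\qquad\sum_tw_t(q_t-2)=0.\tag{2}$$

The resulting $Q$ takes values in $[-1,K]$ and is Lipschitz with constant $2K/\ell=1/(7K)$. On a calm cell it equals $-1$ outside at most five pieces.

By (2) and induction, $\mu_t=2$ after the last step of every cell. Inside a calm cell, $|\mu_t-2|\le K\cdot(1/K)$, and inside other cells $\mu_t=2$. Hence $1\le\mu_t\le3$ for all $t\le n$.

*Step 2: the objective.* These slopes produce the displacements
$$\delta_t=x_t-x_{t-1}=\frac{\tau_t\mu_t}{v(W_t\mu_t,q_t)+\epsilon}.$$
Lemma A.1 gives $|q_t|/B\le v(W_t\mu_t,q_t)\le\max\{4,q_t\}$. Therefore
$$\delta_t\ge\frac{\tau_t}{K+1},\qquad |q_t|\delta_t\le3B\tau_t,\qquad \delta_t\ge\frac{\tau_t}{5}\ \text{ if }q_t=-1.$$
In particular, $|q_{t+1}-q_t|\le\tau_t/(7K)\le\delta_t/2$. For $t\le n$, define on $[x_{t-1},x_t]$
$$-h'(x)=\max\Big\{-K,\ q_t-\frac{x-x_{t-1}}2,\ q_{t+1}-\frac{x_t-x}2\Big\}.$$
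Extend by $-h'=q_1$ for $x\le0$ and by $-h'(x)=(2-(x-x_n)/2)^+$ for $x\ge x_n$. Then $h'$ is $\frac12$-Lipschitz, is bounded by $K$, and takes the prescribed values. Thus Lova follows the prescribed trajectory up to time $n$.

*Step 3: the ascent.* The increment $U_t=h(x_t)-h(x_{t-1})$ satisfies three bounds.

- If $q_t=q_{t+1}=-1$, then $U_t\ge\delta_t\ge\tau_t/5$.
- If $\tau_t\ge\ell$, then $U_t\ge K\delta_t-8K^2\ge\tau_t/5$. Indeed, each of the two ramps of $-h'$ has area at most $4K^2$ above the level $-K$.
- Always, $U_t\ge-q_t\delta_t-(q_{t+1}-q_t)^2\ge-(3B+1)\tau_t$.

Call step $j$ *bad* if neither of the first two cases applies. Its interval $[S_{j-1},S_j]$ then has length less than $\ell$ and has an endpoint in $\{Q>-1\}$. A calm cell accounts for bad intervals of total length at most $15\ell$, and any cell for at most $3J\ell$.

Fix $1\le t\le n$ and put $A_t=\sum_{j\le t}\alpha_j\ge1$. At most $S_t/(J\ell)$ cells lie in $[0,S_t)$, and at most $KA_t$ of them are not calm. One more cell contains $S_t$. Consequently,
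$$h(x_t)\ge\frac{S_t}5-(3B+2)\Big(\frac{15S_t}{J}+3J\ell(KA_t+1)\Big)\ge\frac{S_t}{10}-C_0A_t,$$
where $C_0=C_0(\beta)$ does not depend on $C_1$.

It remains to bound $A_t$. If $W_j\ge\frac12$, then $\alpha_j\le4a_jW_j\le4\tau_j/C_1$. If $W_j<\frac12$, then every $\Pi_{i,j}$ exceeds $\frac12$, so $W_j\ge ja_j/2$ and $\alpha_j\le2/j$. Hence $A_t\le4S_t/C_1+2\ln(eT)$, and $C_1=80C_0$ proves the claim for $t\le n$.

After time $n$, the momentum stays nonpositive and the iterates stay in $[x_n,\infty)$. On that set $h\ge h(x_n)-4$. □

The last lemma extracts descent from symmetry while tolerating arbitrary dependent perturbations. Write $\psi(m,w)=\Psi_\epsilon(m,m+w)$.

**Lemma A.3.** *Let $\xi,N'$ be independent symmetric real random variables with $\mathbb E|\xi|\le\sigma$ and $\mathbb E|N'|\le\sigma$. Put $N=(1-\beta_1)\xi+\beta_1N'$ and $w=\xi-N$. For every $\zeta\in\mathbb R$ and all random variables $\delta,\delta'$,*
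$$\mathbb E\big[\zeta\,\psi(\zeta+N+\delta,\ w+\delta')\big]\ge\frac{c\,\zeta^2}{\epsilon+\sigma+|\zeta|}-C\,\mathbb E\big[|\delta|+|\delta'|\big],$$
*where $c,C$ depend only on $\beta_1,\beta_2\in(0,1)$.*

*Proof.* The function $\psi$ is odd and nondecreasing in $m$, even in $w$, and satisfies $|\partial_w\psi|\le1/(\beta|m|)$. The case $\zeta=0$ is trivial, and by changing signs we may assume $\zeta>0$.

Define $\phi(x)=x+\zeta/2$ for $x\ge-\zeta/4$, and $\phi(x)=x$ otherwise. Then $|\phi|\ge\zeta/4$. We claim that, pointwise,
$$\zeta\psi(\zeta+N+\delta,w+\delta')\ge\zeta\psi(\phi(N),w)-\frac4\beta\big(|\delta|+|\delta'|\big).\tag{3}$$
If $|\delta|\le\zeta/2$, this follows from $\zeta+N+\delta\ge\phi(N)$ and the derivative bound. Otherwise it follows from $|\psi|\le\beta^{-1/2}$.

Since $(N,w)$ and $(-N,-w)$ have the same law,
$$\mathbb E\psi(\phi(N),w)=\tfrac12\mathbb E\Lambda,\qquad\Lambda=\psi(\phi(|N|),w)+\psi(\phi(-|N|),w).$$

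If $|N|\le\zeta/4$, then $\Lambda\ge\psi(\zeta/2,w)\ge\zeta/(2(\epsilon+\zeta+|w|))$.

If $|N|>\zeta/4$, then $\Lambda=\psi(|N|+\zeta/2,w)-\psi(|N|,w)\ge0$. Suppose in addition that $\xi N'\le0$. Then $|w|=\beta_1(|\xi|+|N'|)\ge\beta_1|N|$. For $m\in[|N|,|N|+\zeta/2]$ we therefore have $v=v(m,m+w)\le3|w|/\beta_1$, and
$$\partial_m\psi=\frac{\epsilon+(1-\beta)w^2/v}{(v+\epsilon)^2}\ge\frac{c}{\epsilon+|w|}.$$

In all cases, $\Lambda\ge c\zeta\,\mathbf 1\{\xi N'\le0\}/(\epsilon+\zeta+|w|)$. The indicated event has probability at least $\frac12$, and $\mathbb E|w|\le2\sigma$. Cauchy–Schwarz gives $\mathbb E\Lambda\ge c\zeta/(4(\epsilon+\zeta+2\sigma))$. Together with (3), this proves the lemma. □

### Proof of Theorem 4.1

Let $e_t=m_t-\nabla_t$ and $\rho^2=\lambda_TR_T$, and define
$$\mathcal E^2=\mathbb E\|e_I\|^2,\qquad Y^2=\mathbb E\big[\lambda_I^2\|u_I\|^2\big],\qquad A=\mathbb E\big[\lambda_I\langle m_I,u_I\rangle\big].$$
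These are finite because $\|u_t\|^2\le d/\beta$. We derive three inequalities between them.

*Momentum error.* Put $P_t=\mathbb E\|m_t-\nabla_{t+1}\|^2$, so that $P_0=\|\nabla f(\theta_0)\|^2\le2L\Delta$. Since $e_t=(1-a_t)(m_{t-1}-\nabla_t)+a_t\xi_t$,
$$\mathbb E\|e_t\|^2\le(1-a_t)^2P_{t-1}+a_t^2\sigma^2.$$
Smoothness and Young's inequality give
$$P_t\le(1+a_t)\mathbb E\|e_t\|^2+\frac{2L^2\eta_t^2}{a_t}\mathbb E\|u_t\|^2.$$
Using $(1+2a)(1-a)^2\le1$ on $[0,1]$, we obtain
$$P_t+a_t\mathbb E\|e_t\|^2\le P_{t-1}+3a_t^2\sigma^2+\frac{a_t\lambda_t^2}{8}\mathbb E\|u_t\|^2.$$
Summing and dividing by $\sum_ta_t$ yields
$$\mathcal E^2\le3\rho^2+Y^2/8.\tag{4}$$

*Descent.* The smoothness inequality, multiplied by $4L$, gives
$$a_t\lambda_t\langle m_t,u_t\rangle\le4L\big(f(\theta_{t-1})-f(\theta_t)\big)+a_t\lambda_t\|e_t\|\|u_t\|+\frac{a_t^2\lambda_t^2}{8}\|u_t\|^2.$$
Sum over $t$, and use $\mathcal EY\le\mathcal E^2+Y^2/4$ together with (4):
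$$A\le4\rho^2+\mathcal EY+Y^2/8\le7\rho^2+Y^2/2.\tag{5}$$

*Update size.* If $\lambda_t=\epsilon$, then $\lambda_t\|u_t\|^2\le\sum_i(v_{t,i}+\epsilon)u_{t,i}^2=\langle m_t,u_t\rangle$. Otherwise $\lambda_t^2\|u_t\|^2\le\sigma^2a_t$. Hence
$$Y^2\le A+\rho^2.\tag{6}$$

Inequalities (4)–(6) give $A\le15\rho^2$ and $\mathcal E^2\le5\rho^2$. Since $\lambda_T\le\lambda_t\le\sigma+\epsilon$,
$$\mathbb E\langle m_I,u_I\rangle\le15R_T,\qquad\mathcal E^2\le5(\sigma+\epsilon)R_T.$$

*Conclusion.* We have $\|m_t\|^2\le\langle m_t,u_t\rangle(\epsilon+\|v_t\|_\infty)$. Under Assumption 3.3, $\|v_t\|_\infty\le2G$, so
$$\mathbb E\|\nabla_I\|^2\le30(\epsilon+2G)R_T+10(\sigma+\epsilon)R_T.$$
This proves the second claim.

In general, Lemma A.1 gives $\|v_t\|_\infty\le\|m_t\|+\|e_t\|+\|\xi_t\|$. Let $X=\mathbb E\|m_I\|+\mathcal E$, which is at least $\mathbb E\|\nabla_I\|$. By Cauchy–Schwarz, $(\mathbb E\|m_I\|)^2\le15R_T(\sigma+\epsilon+X)$. Therefore
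$$X^2\le40(\sigma+\epsilon)R_T+30R_TX\le40(\sigma+\epsilon)R_T+450R_T^2+X^2/2,$$
which proves the first claim. □

### Proof of Corollary 4.2

In (a), $\rho^2=2r^2$ and $\lambda_T\ge\sqrt\beta\max\{\epsilon,r/\sqrt d\}$. In (b), $\sum_ta_t^2=\mathcal O(\ln\ln T)$ and $\sum_ta_t\ge Ta_T=\sqrt{T/\ln(eT)}$. Substituting into $R_T$ gives both statements. □

### Proof of Theorem 4.4

Multiply $\theta$ and $\eta_t$ by $L/\sigma$, multiply $f$ by $L/\sigma^2$, and divide $\epsilon$ and the noise by $\sigma$. This reduces the claim to $L=\sigma=1$.

Below, $o(\cdot)$ refers to $T\to\infty$ with $\beta,d,\Delta$ fixed. It is uniform in the schedule, in $\epsilon$, in the time index and in the past noise. We construct a function $H$ whose gradient is never small, and show that Lova fails to decrease it by $\Delta/2$. We then flatten $H$ below that level.

**Step 1: the reference objective.** Put
$$\omega=\frac1{\ln^2T},\qquad\lambda=\max\Big\{\epsilon,\frac r{\sqrt d}\Big\},\qquad R=R_\star=\frac{r^2}\lambda,\qquad k=\Big\lceil\frac{r^2}{8\lambda^2}\Big\rceil,$$
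$$b=\frac1{8\sqrt k},\qquad s=br,\qquad z=c_1s,\qquad\gamma=\sqrt{c_2R}.$$
The constants $c_1\le1/400$ and $c_2\le1$ depend only on $\beta$ and are chosen below, in this order.

Since $k\le\lceil d/8\rceil$ and $d\ge4$, we have $2k+2\le d$. For large $T$, we have $\lambda\le\omega$ and $r^2\le R\le\sqrt d\,r$. Using $r^2/8\le k\lambda^2\le r^2/8+\lambda^2$, we get
$$k\lambda\ge R/8,\qquad k\lambda^2\ln T=o(1),\qquad kz=o(\gamma),\qquad kzr=o(R),\qquad\gamma=o(\omega).\tag{7}$$

Apply Lemma A.2 with $\Gamma=\omega$ and with $\Gamma=\lambda$. Call the resulting functions $h_\omega,h_\lambda$ and the corresponding indices $t_1\le t_2$. Ignoring unused coordinates, define
$$H(\theta)=h_\omega(x^0)+\sum_{i=1}^kh_\lambda(x^i)+\gamma y+z\sum_{i=1}^kp^i,\qquad\theta_0=0.$$
Then $\nabla H$ is $\frac12$-Lipschitz, $\|\nabla H\|\ge\gamma$ everywhere, and $\sup\|\nabla H\|=o(1)$. Until Step 6, we run Lova on $H$.

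**Step 2: the noise.** The $x$-coordinates are noiseless. The other coordinates receive the following noise, with fresh randomness at each step and fair signs. Each phase is a deterministic, possibly empty, time interval.

| Phase | Times | Noise in $y$ | Noise in each $p^i$ |
|---|---|---|---|
| I | $t\le t_1$ | $0$ | $0$ |
| II | $t>t_1$ and $a_t>1/\ln T$ | law (S) | $\pm b$ |
| III | $t>t_1$ and $r^2\le a_t\le1/\ln T$ | $\pm1/8$ | law (A) if $\epsilon\le r$, otherwise law (B) |
| IV | $t>t_1$ and $a_t<r^2$ | $\pm1/8$ | $\pm b$ |

- **(S)** The stochastic gradient is $1/8$ with probability $(\gamma+\omega)/(1/8+\omega)$, and $-\omega$ otherwise.
- **(A)** The stochastic gradient is $-s$ with probability $\frac12$, and $s+2z\pm s/\sqrt{a_t}$ otherwise.
- **(B)** If this coordinate of $m_{t-1}$ is negative, the noise is $0$ with probability $\frac12$ and $\pm b$ otherwise. If it is nonnegative, the noise is $\pm b$.

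All these laws are conditionally unbiased. The noise in each $p^i$ is at most $2b$ in absolute value, so $\|\xi_t\|\le\frac12$. If $\epsilon\le r$, the vectors $\xi_t$ are independent.

**Step 3: the expected ascent.** At time $t$, the linear part of $H$ changes by $\eta_tX_t$, where
$$X_t=-\gamma u_{t,y}-z\sum_iu_{t,p^i},\qquad|X_t|\le C\gamma.$$
Suppose that $t'+1,\dots,t$ lie in one of the phases II–IV, and that $\sum_{t'<j<t}a_j\ge\ln T$. We claim that
$$\mathbb E[X_t\mid\mathcal F_{t'}]\ge c_3R\,\mathbf 1\{t\in\mathrm{II}\cup\mathrm{III}\}-C\gamma^2,\tag{8}$$
where $c_3>0$ and $C$ do not depend on $c_2$.

In this step we condition on $\mathcal F_{t'}$ and treat one coordinate at a time, omitting its index. Its slope is $\zeta\in\{\gamma,z\}$. Since $\Pi_{t',t-1}\le1/T=o(z)$, for $n\in\{t-1,t\}$ we have
$$m_n=\zeta+N_n+o(z),\qquad N_n=\sum_{t'<j\le n}a_j\Pi_{j,n}\xi_j.\tag{9}$$
We also use the telescoping identity
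$$\sum_{t'<j<t}a_j(2-a_j)\Pi_{j,t-1}^2=1-\Pi_{t',t-1}^2=1-o(1).\tag{10}$$

*Noise $\pm\bar b$, with $\bar b\in\{1/8,b\}$.* The pair $(N_t,\xi_t)$ is symmetric, so $\mathbb E\Psi_\epsilon(N_t,\xi_t)=0$. Since $\zeta\le\bar b/2$, equation (9) and the derivative bound of Lemma A.1 give $|\mathbb Eu_t|\le C\zeta/\bar b$. Under this noise, $y$ contributes at least $-C\gamma^2$ to (8). The $p$-coordinates together contribute at least $-Ckzr$, which is at least $-\gamma^2$ for large $T$.

*Law (S).* Let $t''$ be the largest index with $\sum_{t''<j\le t}a_j\ge\ln(1/\omega)$. Then $t''\ge t'$ and $t-t''\le1+\ln(1/\omega)\ln T$. Each gradient equals $1/8$ with probability at most $16\omega$. Hence, with probability $1-o(1)$, all gradients at times in $(t'',t]$ equal $-\omega$.

All earlier gradients lie in $[-\omega,1/8]$, and $\Pi_{t'',t}\le\omega$. On this event, therefore, $-\omega\le m_t\le-\omega/2$ and $v_t\le\omega$. As $\epsilon\le\omega$, we get $u_t\le-1/4$. Thus $y$ contributes at least $\gamma/5$, which exceeds $R$ for large $T$.

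*Law (A).* The independent summands of $N_{t-1}/s$ are bounded by $3\sqrt{a_j}=o(1)$. We have $\operatorname{Var}(\xi_j/s)=(1+c_1)^2+1/(2a_j)$, so (10) gives $\operatorname{Var}(N_{t-1}/s)=\frac14+o(1)$. By the Berry–Esseen theorem, $m_{t-1}/s$ converges uniformly in distribution to $c_1+Z/2$, with $Z$ standard normal.

The gradient $g_t$ is independent of $m_{t-1}$, and $a_tg_t=o(s)$. If $g_t\ne-s$, then $|g_t|/s\to\infty$. These outcomes contribute $o(1)$ to $\mathbb Eu_t$, because $|u_t|\le B|m_t|/|g_t|$. Hence
$$\mathbb Eu_t=\tfrac12\,\mathbb E\Psi_{\epsilon/s}(c_1+Z/2,\,-1)+o(1).$$
Here $\epsilon/s\le8\sqrt k\lambda/r\le9$, since $\lambda\le r$.

For $x>0$ we have $v(x,-1)^2-v(-x,-1)^2=4(1-\beta)x>0$. It follows that $\Psi_e(x,-1)+\Psi_e(-x,-1)<0$ for every $e\ge0$. By continuity,
$$\max_{0\le e\le9}\mathbb E\Psi_e(Z/2,-1)<0.$$
The functions $\Psi_e(\cdot,-1)$ are $C$-Lipschitz, so we can fix $c_1$ small enough that $\mathbb Eu_t\le-c$. The $p$-coordinates then contribute at least $ckz=cc_1\sqrt k\,r/8$. This is at least a constant multiple of $R$, since $\sqrt k\ge r/(\sqrt8\lambda)$.

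*Law (B).* Here $k=1$, $b=1/8$ and $\lambda=\epsilon>r$. Put $N=N_{t-1}$ and $\nu^2=b^2\sum_{t'<j<t}a_j^2\Pi_{j,t-1}^2$. By (10) and monotonicity,
$$s^2/4\le b^2a_t/4\le\nu^2\le1/\ln T.$$
In particular, $z\le\nu/200$.

The martingale sum $N$ has mean zero and $\nu^2/2\le\mathbb EN^2\le\nu^2$. Integrating Azuma's inequality gives $\mathbb EN^4\le16\nu^4$. Hölder's inequality then gives $\mathbb E|N|\ge\nu/12$, so $\mathbb EN^-\ge\nu/24$. By Paley–Zygmund, $\mathbb P(N\le-\nu/48)\ge48^{-2}$. We distinguish three kinds of outcomes.

- With probability at least $48^{-2}/2$, both $N\le-\nu/48$ and $\xi_t=0$. Then $m_t\le-\nu/100$ and $v_t\le2|m_t|$, so $u_t\le-c\nu/(\nu+\epsilon)$.
- On other outcomes with $\xi_t=0$, we have $m_{t-1}<0$. Hence $m_t\le a_tz$ and $u_t\le Ba_t\nu/(\nu+\epsilon)$.
- Outcomes with $\xi_t\ne0$ contribute at most $C\,\mathbb E|m_t|\le C\nu$ to $\mathbb Eu_t$.

Both $a_t$ and $\nu+\epsilon$ are $o(1)$, so the first contribution dominates. Since $\nu\ge r/16$, we obtain $\mathbb Eu_t\le-cr/\epsilon$. Multiplying by $-z=-c_1r/8$ gives at least a constant multiple of $R$. This proves (8).

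**Step 4: a bound for all times.** Split each of the phases II–IV into consecutive blocks. Close a block as soon as its sum of $a_t$ reaches $\ln T$, or when the phase ends. For $t>t_1$ we have $\eta_t<C_1\omega a_t$. Hence the sum $E_i$ of $\eta_t$ over block $i$ satisfies
$$E_i\le\bar E:=C_1\omega(\ln T+1)=o(1).$$

Let $Y_i$ be the sum of $\eta_tX_t$ over block $i$, and let $\mathcal G_i$ be generated by the noise before block $i-1$. Set $D_i=0$ for the first block of a phase, and $D_i=Y_i-\mathbb E[Y_i\mid\mathcal G_i]$ otherwise. In the latter case, (8) applies to every term of $\mathbb E[Y_i\mid\mathcal G_i]$.

The variable $D_i$ is $\mathcal G_{i+2}$-measurable, and $|Y_i|\le C\gamma E_i$. Hoeffding's lemma gives
$$\mathbb E\big[e^{-D_i/\bar E}\mid\mathcal G_i\big]\le e^{C\gamma^2E_i/\bar E}.$$
Apply the maximal inequality for nonnegative supermartingales separately to even and odd $i$. For each parity, with probability at least $3/4$, all partial sums satisfy
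$$\sum_iD_i\ge-C\gamma^2\sum_iE_i-\bar E\ln4.$$

The first blocks of the three phases and one unfinished block contribute only $o(1)$. Thus, with probability at least $\frac12$, for all $t\le T$,
$$\sum_{t_1<j\le t}\eta_jX_j\ge\sum_{t_1<j\le t}\eta_j\Big(c_3R\,\mathbf 1\{j\in\mathrm{II}\cup\mathrm{III}\}-C_3\gamma^2\Big)-o(1),\tag{11}$$
where $C_3$ does not depend on $c_2$. Now fix $c_2$ so that
$$C_3c_2\le\min\Big\{c_3,\ \frac1{160},\ \frac1{4C_1}\Big\}.$$

**Step 5: the total decrease.** Work on the event (11) and fix $t\le T$.

In phase I, a coordinate with slope $\zeta$ has $m_j=W_j\zeta$ and $g_j=\zeta$, so $u_j\le BW_j$. The linear part of $H$ therefore loses at most $B(\gamma+kz)S_{t\wedge t_1}\le\omega S_{t\wedge t_1}/20$. By Lemma A.2, $h_\omega$ compensates for this loss up to $o(1)$.

In phases II and III, the summands on the right of (11) are nonnegative.

For steps of phase IV up to time $t_2$, note that
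$$\eta_j-\tau_j=\eta_j\Pi_{0,j}\le C_1\omega\,a_j\Pi_{0,j},\qquad\sum_ja_j\Pi_{0,j}\le1.$$
Their total loss in (11) is thus at most $RS_{t\wedge t_2}/160+o(1)$. By Lemma A.2 and (7), the $k$ copies of $h_\lambda$ compensate for it up to $o(1)$.

The remaining steps of phase IV have $\eta_j<C_1\lambda r^2$. Their learning rates sum to at most $C_1\lambda r^2T=C_1\Delta/R$. Their total loss is at most $C_3c_2C_1\Delta\le\Delta/4$.

Altogether, with probability at least $\frac12$,
$$H(\theta_t)\ge-\Delta/4-o(1)\ge-\Delta/2\qquad\text{for all }t\le T.\tag{12}$$

**Step 6: flattening.** Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(x)=\min\{1,(x/\Delta+3/2)^+\}$, and set $f=\Phi\circ H$. Then $f(\theta_0)=0$ and $f\ge-\Delta$. The gradient $\nabla f=\Phi'(H)\nabla H$ is Lipschitz with constant $\frac12+\sup\|\nabla H\|^2/\Delta\le1$.

Run Lova on $f$ with the noise sequence of the reference run. Assumptions 3.1–3.3 hold with $G=1$, and Assumption 3.4 holds when $\epsilon\le r$. Since $\nabla f=\nabla H$ wherever $H\ge-\Delta/2$, the two runs coincide on the event (12). On that event, $\|\nabla f(\theta_t)\|^2\ge\gamma^2=c_2R_\star$ for every $t\le T$. □

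### Proof of Theorem 4.6

Constants may now depend on $\beta_1$ as well. Put $a=1-\beta_1$, and note that $\beta_1^n\le1/T$. Every step has length at most $\eta\sqrt{d/\beta}$.

Fix $n\le t\le T$ and let $\zeta=\nabla f(\theta_{t-n})$. Define the vectors
$$N'=\sum_{j=t-n+1}^{t-1}a\beta_1^{t-1-j}\xi_j,\qquad N=a\xi_t+\beta_1N',$$
$$\delta=\beta_1^n(m_{t-n}-\zeta)+\sum_{j=t-n+1}^ta\beta_1^{t-j}(\nabla_j-\zeta),\qquad\delta'=\nabla_t-\zeta-\delta.$$
Then $m_t=\zeta+N+\delta$ and $g_t-m_t=\xi_t-N+\delta'$.

Within this window, $\|\nabla_j-\zeta\|\le L\eta n\sqrt{d/\beta}$. Every true gradient along the run has norm at most $M=\sqrt{2L\Delta}+L\eta T\sqrt{d/\beta}$, and so $\mathbb E\|m_{t-n}\|\le M+\sigma$. Consequently,
$$\mathbb E\big[\|\delta\|_1+\|\delta'\|_1\big]\le C\Big(dL\eta n+\frac{\sqrt d\,(\sigma+\sqrt{L\Delta})}{T}\Big)\le CR'.$$

Conditionally on $\mathcal F_{t-n}$, the vector $\zeta$ is fixed, and each coordinate of $(\xi_t,N')$ satisfies the hypotheses of Lemma A.3. Sum that lemma over the coordinates, and use $|\langle\nabla_t-\zeta,u_t\rangle|\le dL\eta n/\beta$. This gives
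$$\mathbb E\langle\nabla_t,u_t\rangle\ge c\,\mathbb E\frac{\|\nabla f(\theta_{t-n})\|^2}{\epsilon+\sigma+\|\nabla f(\theta_{t-n})\|}-CR'.\tag{13}$$

The first $n-1$ steps cover a distance of at most $D=\eta n\sqrt{d/\beta}$, and $LD^2\le\Delta/\beta$. Therefore
$$f(\theta_{n-1})-\inf f\le\Delta+\sqrt{2L\Delta}\,D+LD^2/2\le C\Delta.$$
Sum the smoothness inequality over $t=n,\dots,T$ and insert (13). With $Z=\|\nabla f(\theta_I)\|$, we obtain
$$\mathbb E\frac{Z^2}{\epsilon+\sigma+Z}\le C\Big(\frac{\Delta}{\eta T}+dL\eta+R'\Big)\le CR'.$$

Under Assumption 3.3 we have $Z\le G$, which gives the second claim. In general, Cauchy–Schwarz gives $(\mathbb EZ)^2\le CR'(\epsilon+\sigma+\mathbb EZ)$, and solving this quadratic inequality gives the first. □
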